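\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\tp}{\tilde{p}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\hp}{\hat{p}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\capa}{Cap}

\begin{document}
\title{Beating Maximum Entropy at\\ Many Constraint Values at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gr\"unwald showed that, under $k\ge3$ lattice constraints on a finite
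alphabet, a code that does not know the sample size can beat the Maximum
Entropy code on all sequences with one prescribed average. We determine at
how many averages a single code can do this for all large samples, when
constraints are required to hold up to rounding. For $k\ge3$, the set of such
averages has Hausdorff dimension at most $k/2-1$ and packing dimension at
most $k(k-2)/(2k-2)$, and one code attains both bounds. Maximum Entropy can
be beaten along a compact $d$-dimensional manifold of interior constraint
values if and only if $k\ge2d+3$. These results follow from two theorems
about an arbitrary set of constraint values bounded away from the boundary.
The first gives the minimax regret up to an additive constant when the sample
size is known to within a factor of two. The second is a necessary and
sufficient condition for beating Maximum Entropy uniformly on the set.
\end{abstract}

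\section{Introduction}
The Maximum Entropy (MaxEnt) distribution is the minimax code against an
adversary who may pick any source satisfying a moment constraint
\citep{Topsoe79}. \citet{Grunwald08} studied the game in which the adversary
picks an individual sequence, of any length, whose average satisfies the
constraint. He found that the status of MaxEnt then depends on the number $k$
of constrained statistics. For $k\le2$, no code is shorter than the MaxEnt
code on all long admissible sequences. For $k\ge3$, some code is shorter by a
multiple of $\log n$ bits.

That better code is designed for one value of the constraint. By mixing, one
obtains a code that works for countably many values. On the other hand, no
code works for an open set of values, because the MaxEnt probabilities of the
sequences involved add up to more than one. In this paper we locate the
boundary between these two cases. Section~\ref{sec:overview} describes the
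results, and Section~\ref{sec:prelim} fixes the setting. In
Section~\ref{sec:cap} we characterize, by means of a capacity, the sets of
constraint values on which one code can beat MaxEnt. In
Section~\ref{sec:size} we compute how large these sets can be.

\section{Informal Overview}
\label{sec:overview}
\paragraph{The Empirical Coding Game}
Let $\X$ be a finite alphabet with prior $q$, let $T:\X\to\Z^k$ be the
constrained statistic, and put $S_n=\sum_{i=1}^nT(x_i)$. Let $\Omega$ be the
interior of the convex hull of $T(\X)$. For $t\in\Omega$, the MaxEnt
distribution $\tp_t$ minimizes the relative entropy to $q$ subject to
$E[T]=t$. We extend it to sequences by independence and write
\[
\hp(x^n)=\sup_{t\in\Omega}\tp_t(x^n).
\]
If $S_n/n=t\in\Omega$, then $\hp(x^n)=\tp_t(x^n)$. So $\hp(x^n)$ is the
probability that MaxEnt gives to $x^n$ after being told its average.

A \emph{code} is a distribution $P$ on $\X^\infty$; we write $p(x^n)$ for the
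probability that the sequence starts with $x^n$. The codelength is
$-\log p(x^n)$, with logarithms to base 2. Such a code receives no information
about $n$.

\paragraph{Many Constraint Values at Once}
The equation $S_n/n=t$ has no solutions unless $t$ is rational. To make every
value of $t$ meaningful, we round down in each coordinate and define
\[
\Cs_n(t)=\{x^n: S_n=\fl{nt}\},\qquad \Cs_n(K)=\bigcup_{t\in K}\Cs_n(t).
\]
When $nt\in\Z^k$, this is Gr\"unwald's constraint set. Any fixed tolerance
$|S_n-nt|\le\Delta$ with $\Delta\ge1$ leads to the same theorems, as we show
in Section~\ref{sec:cap}. The \emph{regret} of $p$ on $K\subset\Omega$ is
\[
R_n(p,K)=\max_{x^n\in\Cs_n(K)}\log\frac{\hp(x^n)}{p(x^n)},
\]
with $\max\emptyset=-\infty$ and $R_n(p,t)=R_n(p,\{t\})$.

\begin{definition}
A code $p$ \emph{beats MaxEnt at $t$} if $R_n(p,t)<0$ for all large $n$. A
subset of $\Omega$ is \emph{beatable} if one code beats MaxEnt at each of its
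points.
\end{definition}

\paragraph{Our Results}
We define explicit quantities $\capa_j(K)$ that measure the size of $K$ at
the scales between $1/N$ and $1/\sqrt N$, where $N=2^j$. Suppose that $K$
stays away from the boundary of $\Omega$. Theorem~\ref{thm:value} shows that
the minimax regret on $K$ over the sample sizes $N\le n<2N$ is
\[
\log\capa_j(K)+O(1).
\]
Theorem~\ref{thm:test} shows that some code has $R_n(p,K)<0$ for all large
$n$ if and only if
\[
\sum_j\capa_j(K)<\infty .
\]
For a single point the terms are of order $1$, $1/j$ and $2^{-j(k/2-1)}$ for
$k=1$, $k=2$ and $k\ge3$, respectively. This is Gr\"unwald's dichotomy, in
its rounded form.

For a compact $d$-dimensional manifold in $\Omega$, his condition $k\ge3$
becomes $k\ge2d+3$ (Corollary~\ref{cor:regular}). For $k\ge3$, the largest
Hausdorff dimension of a beatable set is $k/2-1$, and the largest packing
dimension is $k(k-2)/(2k-2)$. With three constraints, these numbers are $1/2$
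and $3/4$. Theorem~\ref{thm:gauge} refines the first of them to a test on
Hausdorff measures. Theorem~\ref{thm:spectrum} gives both maximal dimensions
for the set on which a code has regret at most $(a+o(1))\log n$. Here $a$
ranges from $1-k/2$, the rate achieved by Gr\"unwald's construction at a
point, to $k/2$, the usual rate of universal coding.

\section{Mathematical Preliminaries}
\label{sec:prelim}
\paragraph{The Constraint Function}
The following is assumed throughout.
\begin{description}
\item[Condition 1:] $\X$ is finite, $q(x)>0$ for all $x$, $T$ takes values in
$\Z^k$, and the differences $T(x)-T(y)$ generate the group $\Z^k$.
\end{description}
A lattice statistic with invertible covariance matrix can always be put in
this form by an invertible affine map. Such a map changes neither the MaxEnt
distributions nor the exact constraint sets. Under Condition~1,
$\tp_t(x)\propto q(x)e^{\beta(t)\cdot T(x)}$ with $\beta$ smooth on $\Omega$.
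In particular, $\tp_t(x^n)/q(x^n)$ and $\hp(x^n)/q(x^n)$ depend on $x^n$ only
through $n$ and $S_n$.

We write $|\cdot|$ for the maximum norm, $a^+=\max(a,0)$ and
$a^-=\max(-a,0)$. The symbol $\Omega_0$ denotes a compact subset of $\Omega$.
Until the end of Section~\ref{sec:cap}, $c$ and $C$ are positive constants
that depend only on $q$, $T$ and $\Omega_0$ and may change from line to line,
and $A\asymp B$ means $cB\le A\le CB$.

\paragraph{Local Estimates}
We need three standard bounds.
\begin{lemma}
\label{lem:local}
There is an integer $n_0\ge2$ such that, for all $s,t\in\Omega_0$, $n\ge1$
and $z\in\Z^k$:
\begin{enumerate}
\item[(a)] $\tP_t(S_n=z)\le Cn^{-k/2}\exp(-c|z-nt|^2/n)$;
\item[(b)] $\tP_t(S_n=z)\ge cn^{-k/2}$ if $n\ge n_0$ and $|z-nt|\le3\sqrt n$;
\item[(c)] $\tp_s(x^n)\le\hp(x^n)\le C\exp(Cn|s-t|^2)\,\tp_s(x^n)$ for
$x^n\in\Cs_n(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
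The probabilities $\tp_t(x)$ are bounded away from zero for $t\in\Omega_0$.
By Condition~1, the covariance matrices of $T$ are then uniformly
nondegenerate, and the characteristic function of $T$ has modulus at most
$e^{-c|\theta|^2}$ on $[-\pi,\pi]^k$. Since $T$ is bounded, the Fourier proof
of the local central limit theorem \citep[Chapter~2]{LawlerL10} is uniform in
$t$. That is, $n^{k/2}\tP_t(S_n=z)$ differs by $o(1)$, uniformly in $z$ and
$t$, from the corresponding centered normal density at $(z-nt)/\sqrt n$. This
gives (b), and also (a) without the exponential factor.

To obtain that factor for $n\ge2$, split the sample into two nearly equal
halves. If $S_n=z$, the sum over one half deviates from its mean by at least
$|z-nt|/2$. Apply Hoeffding's inequality to that half and the bound
$Cn^{-k/2}$ to the other. The case $n=1$ is trivial.

For (c), let $y=S_n/n$, so that $|y-t|<1/n$. For large $n$, the point $y$
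lies in a fixed compact subset of $\Omega$. Then
$\log(\hp(x^n)/\tp_s(x^n))$ is $n$ times the Kullback--Leibler divergence
$\mathrm{KL}(\tp_y\|\tp_s)$, which is at most $C|y-s|^2$. The finitely many
other $n$ are absorbed in the constant.
\end{proof}
We fix $j_0$ with $2^{j_0}\ge n_0$. By the lemma,
$\tP_t(\Cs_n(t))\asymp n^{-k/2}$ for $n\ge2^{j_0}$.

\paragraph{Capacity}
Let $\Ds_\ell$ be the partition of $\mathbf R^k$ into half-open dyadic cubes
of side $2^{-\ell}$, which we call cubes of \emph{level} $\ell$. Let
$D_\ell(t)$ be the one containing $t$. For $j\ge1$ put
\[
L_j=\{\ell\in\Z: j/2\le\ell\le j\},\qquad w_{j,\ell}=2^{(k-2)(\ell-j/2)}.
\]
The \emph{potential} and the \emph{energy} of a probability measure $\mu$ are
\[
U_j^\mu(t)=\sum_{\ell\in L_j}w_{j,\ell}\,\mu(D_\ell(t)),\qquad
I_j(\mu)=\sum_{\ell\in L_j}w_{j,\ell}\sum_{D\in\Ds_\ell}\mu(D)^2 .
\]
\begin{definition}
For nonempty bounded $K$, let $\capa_j(K)=1/\min_\mu I_j(\mu)$, where $\mu$
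ranges over the finitely supported probability measures on $K$. A minimizer
is an \emph{equilibrium measure}.
\end{definition}
Only the masses of the finitely many level-$j$ cubes meeting $K$ matter, so
the minimum exists and no measurability of $K$ is needed. For an equilibrium
measure $\mu$ and $t\in K$, the derivative of
$I_j((1-\varepsilon)\mu+\varepsilon\delta_t)$ at $\varepsilon=0$ equals
$2(U_j^\mu(t)-I_j(\mu))$ and cannot be negative. Hence
\begin{equation}
\label{eq:equil}
U_j^\mu(t)\ge1/\capa_j(K)\qquad\text{for all }t\in K.
\end{equation}

\section{The Capacity Theorems}
\label{sec:cap}
Let $W_j=\{2^j,\dots,2^{j+1}-1\}$. If the sample size is only known to lie in
$W_j$, the value of the game on $K$ is
\[
V_j(K)=\inf_p\ \max_{n\in W_j}R_n(p,K).
\]
\begin{theorem}[the value of the game]
\label{thm:value}
Assume Condition~1 and let $\Omega_0\subset\Omega$ be compact. For every
nonempty $K\subset\Omega_0$ and every $j\ge j_0$,
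\[
\bigl|V_j(K)-\log\capa_j(K)\bigr|\le C .
\]
Moreover, there is a single code $p^K$ such that
\begin{equation}
\label{eq:alln}
R_n(p^K,K)\le\log\capa_j(K)+2\log j+C\qquad(j\ge j_0,\ n\in W_j).
\end{equation}
\end{theorem}

\begin{theorem}[when MaxEnt can be beaten]
\label{thm:test}
Assume Condition~1, and let $K$ be nonempty with closure in $\Omega$. The
following are equivalent:
\begin{enumerate}
\item[(i)] $\sum_j\capa_j(K)<\infty$;
\item[(ii)] some code $p$ has $R_n(p,K)\to-\infty$;
\item[(iii)] some code $p$ has $R_n(p,K)<0$ for all large $n$.
\end{enumerate}
A subset of $\Omega$ is beatable if and only if it is a countable union of
sets $K$ that have closure in $\Omega$ and satisfy (i).
\end{theorem}

The lower bounds in both theorems come from one strategy for the adversary,
given in the next lemma. One may read $\sigma_n(x^n)$ as the probability that
the adversary ends the game at $x^n$. For a function $g$ on $\X^n$ we write
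\[
\langle g\rangle_n=\sum_{x^n}\hp(x^n)g(x^n).
\]
\begin{lemma}
\label{lem:stop}
Let $K\subset\Omega_0$ be nonempty, $\Gamma_j=\capa_j(K)$ and
$\varepsilon>0$. Let $J$ be a finite set of integers $j\ge j_0$, all of the
same parity, and let $W_J=\bigcup_{j\in J}W_j$. There are functions
$\sigma_n:\X^n\to[0,\infty)$, $n\in W_J$, with these properties.
\begin{enumerate}
\item $\sigma_n$ vanishes outside $\Cs_n(K)$ and depends only on the sums
$S_m$ with $m\in W_J$, $m\le n$.
\item $\sum_n\sigma_n(x^n)\le1$ along every infinite sequence.
\item $\displaystyle\sum_n\langle\sigma_n\rangle_n\ge
c\varepsilon\sum_{j\in J}\Gamma_j-C\varepsilon^2\Bigl(\sum_{j\in J}\Gamma_j
+\sum_{i,j\in J,\ i<j}\Gamma_i\Gamma_j\Bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu_j$ be an equilibrium measure for $\capa_j(K)$. For $n\in W_j$, with
$N=2^j$, define
\[
f_n(x^n)=N^{k/2-1}\,\Gamma_j\,\mu_j\{t:\fl{nt}=S_n\},
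\]
and for $n\in W_J$ define
\[
\sigma_n=\varepsilon f_n\Bigl(1-\varepsilon\sum_{m\in W_J,\,m\le n}f_m\Bigr)^+ .
\]
Property~1 is clear. Property~2 holds because $\sigma_n\le\varepsilon f_n$,
and $\sigma_n=0$ as soon as the partial sum of the $\varepsilon f_m$ up to
and including $n$ reaches~1. Property~3 follows by dropping the positive part
and using the three estimates
\begin{align}
\sum_{n\in W_j}\langle f_n\rangle_n&\asymp\Gamma_j,\label{eq:m1}\\
\sum_{n\in W_j}\sum_{m\in W_i}\langle f_nf_m\rangle_n&\le C\Gamma_i\Gamma_j
\qquad(j_0\le i\le j-2),\label{eq:m2}\\
\sum_{n\in W_j}\ \sum_{m\in W_j,\,m\le n}\langle f_nf_m\rangle_n&\le C\Gamma_j .
\label{eq:m3}
\end{align}

We prove these in turn. Lemma~\ref{lem:local} gives $\hp\asymp\tp_t$ on
$\Cs_n(t)$ and $\tP_t(\Cs_n(t))\asymp N^{-k/2}$. So for $n\in W_j$ and every
$g\ge0$,
\begin{equation}
\label{eq:bridge}
\langle f_ng\rangle_n\asymp\frac{\Gamma_j}{N}\int
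E_{\tP_t}[g\mid\Cs_n(t)]\,\mu_j(dt).
\end{equation}
The choice $g=1$ proves (\ref{eq:m1}).

In (\ref{eq:m2}) we have $m\le n/2$. By Lemma~\ref{lem:local}(a), a string
$x^m$ with sum $z$ then satisfies
\[
\tP_t(x^m\mid\Cs_n(t))=\tp_t(x^m)\,
\frac{\tP_t(S_{n-m}=\fl{nt}-z)}{\tP_t(\Cs_n(t))}\le C\hp(x^m).
\]
Thus $E_{\tP_t}[f_m\mid\Cs_n(t)]\le C\langle f_m\rangle_m$, and (\ref{eq:m2})
follows from (\ref{eq:bridge}) and (\ref{eq:m1}).

In (\ref{eq:m3}) we have $N\le m\le n<2N$. Put $i=n-m+1\in\{1,\dots,N\}$. For
$s,t\in K$,
\begin{align*}
\tP_t(S_m=\fl{ms}\mid\Cs_n(t))
&\le C\,\tP_t(S_{n-m}=\fl{nt}-\fl{ms})\\
&\le Ci^{-k/2}\exp(-cN^2|s-t|^2/i).
\end{align*}
For $m<n$, the last step uses Lemma~\ref{lem:local}(a) and
$|\fl{nt}-\fl{ms}-(n-m)t|\ge N|s-t|-1$. For $m=n$, it holds because
$\fl{ns}=\fl{nt}$ forces $N|s-t|<1$. By (\ref{eq:bridge}), the left side of
(\ref{eq:m3}) is therefore at most
\begin{equation}
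\label{eq:gauss}
C\,\Gamma_j^2\,N^{k/2-1}\sum_{i=1}^Ni^{-k/2}
\iint e^{-cN^2|s-t|^2/i}\,\mu_j(ds)\mu_j(dt).
\end{equation}
Put $r_\ell=2^{j-\ell}$, and note that
\begin{equation}
\label{eq:w}
N^{k/2-1}r_\ell^{2-k}=w_{j,\ell}.
\end{equation}
Every $i\in\{1,\dots,N\}$ satisfies $r_\ell^2\le i<4r_\ell^2$ for one
$\ell\in L_j$. For such $i$, the double integral is at most
\[
C\sum_{z\in\Z^k}e^{-c|z|^2}\sum_{D\in\Ds_\ell}\mu_j(D)\,\mu_j(D+2^{-\ell}z)
\le C\sum_{D\in\Ds_\ell}\mu_j(D)^2,
\]
by the Cauchy--Schwarz inequality. The sum of $i^{-k/2}$ over these $i$ is at
most $3r_\ell^{2-k}$. By (\ref{eq:w}), the expression (\ref{eq:gauss}) is at
most $C\Gamma_j^2I_j(\mu_j)=C\Gamma_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
\emph{Lower bound.} Apply Lemma~\ref{lem:stop} with $J=\{j\}$ and a
sufficiently small constant $\varepsilon$. If $R_n(p,K)\le R$ for all
$n\in W_j$, then
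\[
c\capa_j(K)\le\sum_n\langle\sigma_n\rangle_n
\le2^R\,E_P\Bigl[\sum_n\sigma_n\Bigr]\le2^R .
\]

\emph{Upper bound.} Let $N=2^j$ and let $\mu$ be an equilibrium measure. Let
$q_{m,t}$ be the i.i.d.\ prior on $\X^\infty$ conditioned on $S_m=\fl{mt}$.
On the first $m$ outcomes it agrees with $\tP_t$ conditioned on the same
event. Let $p_j$ be the mixture of the $q_{m,t}$ in which $t$ has law $\mu$
and $m$ is independent and uniform on the integers in $[N,(2+2n_0)N)$.

Fix $s\in K$, $n\in W_j$ and $x^n\in\Cs_n(s)$. Let $\ell\in L_j$ and
$r_\ell=2^{j-\ell}$. Consider an atom $t\in D_\ell(s)$ of $\mu$ and an
integer $m=n+i$ with $n_0r_\ell^2\le i<2n_0r_\ell^2$. Since $r_\ell^2\le N$,
this $m$ occurs in the mixture. We have $n|s-t|^2\le2$ and
\[
|\fl{mt}-\fl{ns}-it|\le n|s-t|+1\le3r_\ell\le3\sqrt i .
\]
The three parts of Lemma~\ref{lem:local} now give
\[
q_{m,t}(x^n)=\tp_t(x^n)\,\frac{\tP_t(S_i=\fl{mt}-\fl{ns})}{\tP_t(S_m=\fl{mt})}
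\ge c\,\hp(x^n)\,N^{k/2}r_\ell^{-k}.
\]
For each $\ell$ there are $n_0r_\ell^2$ such values of $m$, and different
$\ell$ give disjoint sets of values. Summing, and using (\ref{eq:w}) and
(\ref{eq:equil}), we obtain
\begin{equation}
\label{eq:pj}
p_j(x^n)\ge c\,\hp(x^n)\sum_{\ell\in L_j}w_{j,\ell}\,\mu(D_\ell(s))
\ge\frac{c\,\hp(x^n)}{\capa_j(K)} .
\end{equation}
This proves the upper bound on $V_j(K)$. For (\ref{eq:alln}), mix the $p_j$,
$j\ge j_0$, with weights proportional to $j^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Let $\Omega_0$ be the closure of $K$ and $\Gamma_j=\capa_j(K)$. Under (i),
there are positive weights $\pi_j$, $j\ge j_0$, with sum 1 and
$\Gamma_j/\pi_j\to0$. By (\ref{eq:pj}), the code $\sum_j\pi_jp_j$ satisfies
(ii). Clearly (ii) implies (iii).

Now suppose that $R_n(p,K)<0$ for all $n\ge n_1$, but that
$\sum_j\Gamma_j=\infty$. We take $n_1$ so large that $S_n/n\in\Omega$ on
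$\Cs_n(K)$ for $n\ge n_1$. Let $F_m$ be the event that $x^n\in\Cs_n(K)$ for
some $n\ge m$, and let $F=\bigcap_mF_m$. We shall find an i.i.d.\ source that
gives $F$ probability one and is dominated by $\hp$ on the relevant strings.

\emph{Step 1: a measure concentrated on $F$.} By Theorem~\ref{thm:value}, the
$\Gamma_j$ are bounded, say by $\Gamma^*$. Their sum diverges over the even
or over the odd indices. For each large $i$ we can therefore find a finite
set $J_i$ of integers $j\ge i$ of one parity with
$1\le\sum_{j\in J_i}\Gamma_j\le1+\Gamma^*$. Apply Lemma~\ref{lem:stop} to
$J_i$, with a small $\varepsilon$ that does not depend on $i$. We obtain
functions $\sigma_n^{(i)}$ with $\sum_n\langle\sigma^{(i)}_n\rangle_n\ge\eta$,
where $\eta>0$ does not depend on $i$.

For a string $y$, let $[y]$ be the event that the sequence begins with $y$.
If $y$ has length at most $2^i$, put
\[
M_i(y)=\sum_n\bigl\langle\sigma_n^{(i)}\mathbf 1_{[y]}\bigr\rangle_n .
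\]
The empty string has $M_i\ge\eta$, and $M_i(y)=\sum_{x\in\X}M_i(yx)$ if $y$
is shorter than $2^i$. Replacing the prefix $y$ by a string of the same
length and the same $T$-sum changes neither $\sigma_n^{(i)}$ nor $\hp/q$.
Hence
\begin{equation}
\label{eq:suff}
M_i(y)/q(y)\ \text{depends only on the length and the $T$-sum of $y$.}
\end{equation}
If $2^i\ge\max(m,n_1)$, then the assumption on $p$ and properties 1 and 2 of
Lemma~\ref{lem:stop} give
\[
M_i(y)\le E_P\Bigl[\mathbf 1_{[y]}\sum_n\sigma^{(i)}_n\Bigr]\le P([y]\cap F_m).
\]
Along a subsequence, $M_i(y)$ converges for every $y$. The limits define a
measure $M$ on $\X^\infty$ with total mass in $[\eta,1]$, which again
satisfies (\ref{eq:suff}). Letting $m\to\infty$, we find
$M([y])\le P([y]\cap F)$ for all $y$. By the monotone class theorem,
$M\le P(\cdot\cap F)$ on all measurable sets. In particular $M$ vanishes
outside $F$, so $M(F)\ge\eta$.

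\emph{Step 2: an i.i.d.\ source.} By (\ref{eq:suff}), $M$ is exchangeable. By
de Finetti's theorem, $M=\int P_\lambda\,\pi(d\lambda)$ for a finite measure
$\pi$, where $P_\lambda$ is the i.i.d.\ law with marginal $\lambda$. If $y$
and $y'$ have the same length and $T$-sum, then (\ref{eq:suff}) applied to
their concatenations gives
\[
\int\Bigl(\frac{\lambda(y)}{q(y)}-\frac{\lambda(y')}{q(y')}\Bigr)^2\pi(d\lambda)
=\frac{M(yy)}{q(yy)}-2\frac{M(yy')}{q(yy')}+\frac{M(y'y')}{q(y'y')}=0 .
\]
There are countably many such pairs. So we can choose $\lambda$ such that
$P_\lambda(F)>0$ and $\lambda(y)/q(y)$ depends only on the length and $T$-sum
of $y$. The event $F$ is invariant under finite permutations. The
Hewitt--Savage zero--one law then gives $P_\lambda(F)=1$.

\emph{Step 3: domination by $\hp$.} Let $y$ have length $n$ and average
$t\in\Omega$, and let $\theta=\lambda(y)/\tp_t(y)$. Every string in
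$\Cs_{in}(t)$ has the same length and $T$-sum as $i$ copies of $y$. Hence
$\lambda/\tp_t=\theta^i$ on that set, and $\theta^i\,\tP_t(\Cs_{in}(t))\le1$.
By the local central limit theorem, this probability decays only polynomially
in $i$. Thus $\theta\le1$, that is, $\lambda(y)\le\hp(y)$.

\emph{Step 4: the contradiction.} Let $A$ consist of the strings in
$\bigcup_{n\ge n_1}\Cs_n(K)$ that have no proper prefix in this union. The
set $A$ is prefix-free, and $P_\lambda$-almost every sequence has a prefix in
it. Therefore
\[
1=\sum_{y\in A}\lambda(y)\le\sum_{y\in A}\hp(y)<\sum_{y\in A}p(y)\le1,
\]
which is impossible. So (iii) implies (i).

It remains to prove the last assertion. Given countably many sets satisfying
(ii), a mixture of their codes with positive weights beats MaxEnt on their
union. Conversely, let $p$ beat MaxEnt on $B$, and let $\Omega_m$ be compact
sets increasing to $\Omega$. Then $B$ is the union of the sets
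$\{t\in B\cap\Omega_m: R_n(p,t)<0\text{ for all }n\ge m\}$. Since $\X^n$ is
finite, each nonempty one satisfies (iii).
\end{proof}

\paragraph{Other Ways of Rounding}
Suppose that $\Cs_n(t)$ is replaced by $\{x^n:|S_n-nt|\le\Delta\}$ for a
fixed $\Delta\ge1$. The adversary has more choices, so all lower bounds on
the regret remain valid. For $n\in W_j$, the new constraint set of $K$ lies
in $\Cs_n(K')$, where $K'$ consists of the points within $\Delta2^{-j}$ of a
point of $K$. Move each atom of a measure on $K'$ to such a point of $K$.
Each cube of level $\ell\le j$ then exchanges mass with a bounded number of
cubes of that level, so $I_j$ grows by at most a constant factor. Hence
$\capa_j(K')=O(\capa_j(K))$. For large $j$, the code $p_j$ built for $K'$
thus satisfies (\ref{eq:pj}) in the new game, with a constant depending on
$\Delta$. All our codes are mixtures of codes $p_j$, so all our theorems
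carry over.

\paragraph{Related Results}
The closest work is that of \citet{Grunwald08}, who treats one constraint
value. Two of the ideas above are his: mixing conditioned priors over sample
sizes, and using recurrence to rule out an improvement. For a set of values,
we also have to decide how to weight the values, and the proof of
Theorem~\ref{thm:test} has to produce the recurrent source.

For known $n$, the value of the game is $\log\sum_{x^n\in\Cs_n(K)}\hp(x^n)$,
by the argument of \citet{Shtarkov87}. \citet{BartlettGHHK13} and
\citet{WatanabeR15} study when the unconstrained minimax regret can be
reached, exactly or asymptotically, without knowing $n$. \citet{DrmotaSS20}
study regret for constrained parameter sets; they restrict the comparison
class, whereas we restrict the sequences. \citet{Rissanen84} showed that
expected redundancy can stay below $(k/2-\varepsilon)\log n$ only on a null
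set of parameters, and \citet{BarronH98} connected this with superefficiency.
Theorem~\ref{thm:spectrum} below concerns exceptional sets of the same kind
for $R_n(p,t)$, which, unlike expected redundancy, can be negative.

Our tools come from probabilistic potential theory. Energies on trees and
their relation to Euclidean energies appear in \citet{Lyons92} and
\citet{PemantleP95}. Lemma~\ref{lem:stop} adapts the second-moment method for
hitting probabilities, for which see \citet{BenjaminiPP95}. Condition (i) has
the form of Wiener's test, although here $\hp$ is not the law of any process.
Step~2 is an elementary version of the de Finetti theorems for exponential
families of \citet{DiaconisF90}. Covers using only scales between $1/N$ and
$1/\sqrt N$ underlie the intermediate dimension with parameter $1/2$ of
\citet{FalconerFK20}. Lemma~\ref{lem:cover} below is close to the comparison
of covers and capacities in \citet{BurrellFF21}, and \citet{BanajiR22} use
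Cantor sets with oscillating branching, as we do, to prescribe intermediate
dimensions.

\section{Consequences for the Size of Beatable Sets}
\label{sec:size}
In this section constants may also depend on the sets, gauges and exponents
under consideration. We first recall some fractal geometry; see
\citet[Chapter~2]{Falconer97}.

A \emph{gauge} is a nondecreasing function $h:(0,\infty)\to(0,\infty)$. Let
$\Hs^h_\eta(K)$ be the infimum of $\sum_ih(r_i)$ over countable covers of $K$
by cubes of sides $r_i\le\eta$, and let
$\Hs^h=\lim_{\eta\downarrow0}\Hs^h_\eta$. For $h(r)=r^d$ we write $\Hs^d$.
The Hausdorff dimension is $\dim_HK=\inf\{d:\Hs^d(K)=0\}$.

Let $\Ns_\ell(K)$ be the number of level-$\ell$ cubes meeting $K$. The upper
box dimension of a bounded set $K$ is $\limsup_\ell\ell^{-1}\log\Ns_\ell(K)$.
The packing dimension $\dim_PK$ is the infimum of the $d$ such that $K$ is a
countable union of bounded sets of upper box dimension at most $d$. For both
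$\dim_H$ and $\dim_P$, the dimension of a countable union is the supremum of
the dimensions.

\subsection{Manifolds and Other Regular Sets}
\begin{lemma}
\label{lem:cover}
Let $K$ be nonempty and bounded, and $j\ge1$. Then
\begin{equation}
\label{eq:capupper}
\capa_j(K)\le\Bigl(\sum_{\ell\in L_j}\frac{w_{j,\ell}}{\Ns_\ell(K)}\Bigr)^{-1}
\le\min_{\ell\in L_j}\frac{\Ns_\ell(K)}{w_{j,\ell}} .
\end{equation}
Given positive numbers $\theta_\ell$, $\ell\in L_j$, with sum 1, there is a
cover of $K$ by disjoint dyadic cubes with levels in $L_j$, say $m_\ell$ of
level $\ell$, such that
\begin{equation}
\label{eq:cover}
\sum_{\ell\in L_j}m_\ell\,\theta_\ell/w_{j,\ell}\le\capa_j(K).
\end{equation}
In particular, for every gauge $h$,
\begin{equation}
\label{eq:haus}
\Hs^h_{2^{-j/2}}(K)\le\capa_j(K)\sum_{\ell\in L_j}w_{j,\ell}\,h(2^{-\ell}).
\end{equation}
\end{lemma}
\begin{proof}
A probability measure on $K$ has $\sum_{D\in\Ds_\ell}\mu(D)^2\ge1/\Ns_\ell(K)$,
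which gives (\ref{eq:capupper}). Now let $\mu$ be an equilibrium measure. By
(\ref{eq:equil}), every $t\in K$ lies in a cube $D$ of some level
$\ell\in L_j$ with $\capa_j(K)\,\mu(D)\ge\theta_\ell/w_{j,\ell}$. The maximal
cubes with this property are disjoint and cover $K$. Summing over them gives
(\ref{eq:cover}). For (\ref{eq:haus}), take $\theta_\ell$ proportional to
$w_{j,\ell}h(2^{-\ell})$.
\end{proof}

\begin{corollary}
\label{cor:regular}
Assume Condition~1. Let $K\subset\Omega$ be compact, with $\Hs^d(K)>0$ and
$\Ns_\ell(K)=O(2^{d\ell})$ for some $d\in[0,k]$. Then, with $N=2^j\to\infty$,
\[
V_j(K)=O(1)+
\begin{cases}
(d+1-\frac k2)\log N&\text{if }d<k-2,\\[2pt]
\frac d2\log N-\log\log N&\text{if }d=k-2,\\[2pt]
\frac d2\log N&\text{if }d>k-2.
\end{cases}
\]
The set $K$ is beatable if and only if $d<k/2-1$. In particular, a nonempty
compact $d$-dimensional $C^1$ submanifold of $\Omega$, with or without
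boundary, is beatable if and only if $k\ge2d+3$.
\end{corollary}
\begin{proof}
By (\ref{eq:capupper}) and (\ref{eq:haus}), $1/\capa_j(K)$ has the same order
as
\[
G_j=\sum_{\ell\in L_j}w_{j,\ell}2^{-d\ell}
=2^{-j(k/2-1)}\sum_{\ell\in L_j}2^{(k-2-d)\ell}.
\]
In the three cases, $G_j$ is of order $2^{j(k/2-1-d)}$, $j2^{-jd/2}$ and
$2^{-jd/2}$. Theorem~\ref{thm:value} gives the formula. If $d<k/2-1$, the
first case applies and the capacities are summable, so $K$ is beatable.

If $d\ge k/2-1$, then $G_j=O(j)$ in every case. However $K$ is written as a
countable union, some piece $K'$ has $\Hs^d(K')>0$. By (\ref{eq:haus}),
$\capa_j(K')\ge c/j$ for large $j$. By Theorem~\ref{thm:test}, $K$ is not
beatable.
\end{proof}

For comparison, suppose that $n$ is known. The vector $\fl{nt}$ takes on the
order of $n^d$ values as $t$ ranges over $K$, and each contributes on the
order of $n^{-k/2}$ to Shtarkov's sum. The value is thus
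$(d-k/2)\log n+O(1)$. To first order, uncertainty about $n$ by a factor of
two costs $\min\{1,(k-d)/2\}\log n$ bits.

\begin{example}
Take a six-sided die with uniform prior, and let $T$ consist of the
indicators of the first five faces. Then $k=5$, and $-\log\hp(x^n)$ is $n$
times the empirical entropy. Let $K$ be the arc of frequency vectors that
solve the Brandeis dice problem of \citet{Jaynes78} as the mean number of
spots runs through $[2,5]$. Here $d=1$. By (\ref{eq:alln}), one code
compresses every sequence whose frequencies lie on this arc, up to rounding,
to
\[
-\log\hp(x^n)-\tfrac12\log n+2\log\log n+O(1)
\]
bits or fewer. It is told neither $n$ nor the point on the arc. For a die
with five faces we have $k=4<2d+3$, and no code beats MaxEnt along any arc,
although each single point is beatable.
\end{example}

\subsection{The Largest Beatable Sets}
\begin{theorem}[Hausdorff measure]
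\label{thm:gauge}
Assume Condition~1 with $k\ge3$. Let $h$ be a gauge such that $h(r)/r^s$ is
nonincreasing for some $s<k-2$. A beatable set of positive $\Hs^h$-measure
exists if and only if
\begin{equation}
\label{eq:gauge}
\sum_{j\ge1}\frac{2^{-j(k/2-1)}}{h(2^{-j})}<\infty .
\end{equation}
In that case there are a compact $K\subset\Omega$ with $\Hs^h(K)>0$ and a code
$p$ with $R_n(p,K)\to-\infty$.
\end{theorem}
So every beatable set is null for $\Hs^{k/2-1}$, and even for a gauge equal
to $r^{k/2-1}\log(1/r)$ near zero. This fails for
$r^{k/2-1}\log^{1+\varepsilon}(1/r)$, for every $\varepsilon>0$.

To describe the trade-off between the regret and the size of the set, define
\[
E_a(p)=\Bigl\{t\in\Omega:\limsup_{n\to\infty}\frac{R_n(p,t)}{\log n}\le a\Bigr\}.
\]
\begin{theorem}[Hausdorff and packing dimension]
\label{thm:spectrum}
Assume Condition~1 with $k\ge3$. For every code $p$, the set $E_a(p)$ is
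empty if $a<1-k/2$. For $1-k/2<a<k/2$,
\begin{align*}
\dim_HE_a(p)&\le H(a):=\max\{2a,\ a+k/2-1\},\\
\dim_PE_a(p)&\le\Pi(a):=\frac{k\,(a+k/2-1)}{k-1+2a^-/(k-2)} .
\end{align*}
There is one code $p^*$ for which both bounds are equalities for all these
$a$.
\end{theorem}

\begin{corollary}
Assume Condition~1 with $k\ge3$. Every beatable set $B$ satisfies
\[
\dim_HB\le\frac k2-1,\qquad\dim_PB\le\frac{k(k-2)}{2k-2},
\]
and some beatable set attains both bounds.
\end{corollary}
\begin{proof}
If $p$ beats MaxEnt on $B$, then $B\subset E_0(p)$. The code $p^*$ beats
MaxEnt on $\bigcup_{a<0}E_a(p^*)$, and $H$ and $\Pi$ are continuous at $0$.
\end{proof}

The examples for both theorems are sets with restricted binary digits. Fix
$\ell_0\ge1$ and $t_0\in2^{-\ell_0}\Z^k$ with
$t_0+[0,2^{-\ell_0}]^k\subset\Omega$. For a set $A$ of positive integers, let
\[
K_A=\Bigl\{t_0+\sum_{\ell\in A,\ \ell>\ell_0}2^{-\ell}e_\ell:\
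e_\ell\in\{0,1\}^k\Bigr\},\qquad
\varphi_A(\ell)=k\cdot\#(A\cap[1,\ell]).
\]
The set $K_A$ is compact, and $\Ns_\ell(K_A)\le C2^{\varphi_A(\ell)}$.
Choosing the $e_\ell$ independently and uniformly gives a probability measure
on $K_A$ under which every cube of side $2^{-\ell}$ has mass at most
$C2^{-\varphi_A(\ell)}$. The mass distribution principles for Hausdorff
measure and for packing dimension \citep[Chapter~2]{Falconer97} then give
\begin{gather}
\Hs^h(K_A)>0\quad\text{if }2^{-\varphi_A(\ell)}=O(h(2^{-\ell})),
\label{eq:mdp}\\
\dim_PK_A\ge\limsup_{\ell\to\infty}\varphi_A(\ell)/\ell .\label{eq:mdpp}
\end{gather}
Every sequence $\varphi$ with increments in $[0,k]$ equals $\varphi_A+O(1)$
for some $A$: put $\ell$ in $A$ whenever
$\fl{\varphi(\ell)/k}>\fl{\varphi(\ell-1)/k}$.

\begin{proof}[Proof of Theorem~\ref{thm:gauge}]
For $\ell\le j$ we have $h(2^{-\ell})\le2^{s(j-\ell)}h(2^{-j})$. Since
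$s<k-2$,
\[
\sum_{\ell\in L_j}w_{j,\ell}\,h(2^{-\ell})\le C\,2^{j(k/2-1)}h(2^{-j}).
\]
By Theorem~\ref{thm:test}, a beatable set of positive measure contains a set
$K$ with $\Hs^h(K)>0$ and summable capacities. By (\ref{eq:haus}), the $j$th
term of (\ref{eq:gauge}) is $O(\capa_j(K))$, so the series converges.

Conversely, assume (\ref{eq:gauge}). The sequence
$\varphi(\ell)=-\log h(2^{-\ell})$ has increments in $[0,k]$. Choose $A$ with
$\varphi_A=\varphi+O(1)$. Then $\Hs^h(K_A)>0$ by (\ref{eq:mdp}). Taking
$\ell=j$ in (\ref{eq:capupper}) gives
$\capa_j(K_A)\le C2^{-j(k/2-1)}/h(2^{-j})$, and Theorem~\ref{thm:test}
supplies the code.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
For a single point, Corollary~\ref{cor:regular} gives
$V_j(\{t\})=(1-k/2)j+O(1)$. Hence $E_a(p)$ is empty for $a<1-k/2$. From now
on $1-k/2<a<k/2$, and we abbreviate
\[
\gamma=\frac k2-1+a,\qquad b=\frac k2-1-a,\qquad
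u=\frac12+\frac{a^-}{k-2}=\max\Bigl\{\frac12,\frac b{k-2}\Bigr\}.
\]
Then $\gamma>0$, $\gamma+b=k-2$, $1/2\le u<1$, $2u+b>0$, and
\[
\Pi(a)=\frac{k\gamma}{k-2+2u}.
\]

\emph{Reduction to capacities.} Let $a<a'<k/2$, and let $\Omega_m$ be compact
sets increasing to $\Omega$. The set $E_a(p)$ is covered by the sets
\[
\{t\in\Omega_m:R_n(p,t)\le a'\log n\text{ for all }n\ge m\}.
\]
By Theorem~\ref{thm:value}, each nonempty one has capacities $O(2^{a'j})$.
The functions $H$ and $\Pi$ are continuous. For the upper bounds it therefore
suffices to show that a nonempty bounded $K$ with $\capa_j(K)\le C2^{aj}$ has
$\dim_HK\le H(a)$ and upper box dimension at most $\Pi(a)$.

\emph{The Hausdorff bound.} Let $d>H(a)$. The exponent in
$w_{j,\ell}2^{-d\ell}$ is linear in $\ell$, so on $[j/2,j]$ it is largest at
an endpoint. By (\ref{eq:haus}),
\[
\Hs^d_{2^{-j/2}}(K)\le Cj\,2^{aj}\max\{2^{-jd/2},\,2^{j(k/2-1-d)}\}\to0 .
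\]
Thus $\Hs^d(K)=0$.

\emph{The packing bound.} For each $j\ge2$, let $\Fs_j$ be the cover from
Lemma~\ref{lem:cover} with all $\theta_\ell$ equal. By (\ref{eq:cover}), the
number of its cubes of level $\ell$ is at most
\begin{equation}
\label{eq:count}
Cj\,2^{(k-2)\ell-bj}.
\end{equation}
It follows that $\#\Fs_j\le Cj^22^{\gamma j}$. If level $\ell$ occurs in
$\Fs_j$, then $\ell\ge j/2$ and (\ref{eq:count}) is at least 1, so
\begin{equation}
\label{eq:level}
\ell\ge uj-O(\log j).
\end{equation}

Fix a large integer $v$. For $t\in K$, let $\ell_j(t)$ be the level of the
cube of $\Fs_j$ containing $t$. Since $\ell_v(t)\le v\le\ell_{2v}(t)$, there
is a $j\in[v,2v)$ with $\ell_j(t)\le v\le\ell_{j+1}(t)$. So $K$ is the union
of the $O(v^2)$ sets
\[
K_{j,\ell}=\{t\in K:\ell_j(t)=\ell,\ \ell_{j+1}(t)\ge v\},
\qquad v\le j<2v,\quad j/2\le\ell\le v .
\]
We count the level-$v$ cubes meeting a nonempty $K_{j,\ell}$ in two ways.
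Each of them lies in a level-$\ell$ cube of $\Fs_j$. By (\ref{eq:count}) and
(\ref{eq:level}),
\[
\Ns_v(K_{j,\ell})\le Cj\,2^{(k-2)\ell-bj}\,2^{k(v-\ell)}
\le v^{O(1)}\,2^{kv-(2u+b)j}.
\]
Each of them also contains a cube of $\Fs_{j+1}$, so
\[
\Ns_v(K_{j,\ell})\le v^{O(1)}\,2^{\gamma j}.
\]
The first exponent decreases in $j$ and the second increases. They agree at
$j=kv/(k-2+2u)$, where both equal $\Pi(a)v$. Hence
$\Ns_v(K)\le v^{O(1)}2^{\Pi(a)v}$, as required.

\emph{Sets attaining the bounds.} We construct two sets $K_A$, one with
Hausdorff dimension at least $H(a)$ and one with packing dimension at least
$\Pi(a)$. Both will satisfy
\begin{equation}
\label{eq:target}
\capa_j(K_A)\le2^{aj+o(j)} .
\end{equation}

For the first, let $d=H(a)\in(0,k)$ and choose $A$ with
$\varphi_A(\ell)=d\ell+O(1)$. Then $\Hs^d(K_A)>0$ by (\ref{eq:mdp}). Taking
$\ell=\lceil j/2\rceil$ and $\ell=j$ in (\ref{eq:capupper}) gives
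(\ref{eq:target}), because $\min\{d/2,\,d+1-k/2\}=a$.

For the second, put
\[
s_0=u-\frac{a^+}k,\qquad s_1=s_0+\frac\gamma k=\frac{k-2+2u}{k}.
\]
The last equality uses $(k-2)u=b+a^+$. We have $0<s_0<s_1<1$. Let $A$ consist
of the integers in the blocks $(s_0\,i!,\ s_1\,i!]$, $i\ge1$. Block $i$
contains $\gamma\,i!/k+O(1)$ integers. Evaluating $\varphi_A$ at the right
ends of the blocks, we obtain from (\ref{eq:mdpp}) that
$\dim_PK_A\ge\gamma/s_1=\Pi(a)$.

To verify (\ref{eq:target}), let $j$ be large and choose $i$ with
$i!<j\le(i+1)!$. The first $i$ blocks together contribute
$(\gamma+o(1))\,i!$ to $\varphi_A$. The blocks after block $i+1$ begin beyond
$j$. There are two cases.
\begin{itemize}
\item If $j\le s_0(i+1)!$, then $\varphi_A(j)\le\gamma j+o(j)$. Since
$w_{j,j}=2^{j(k/2-1)}$, the choice $\ell=j$ in (\ref{eq:capupper}) gives
(\ref{eq:target}).
\item If $j>s_0(i+1)!$, then $i!=o(j)$. Take $\ell=\lceil uj\rceil\in L_j$.
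Since $(i+1)!\ge j$,
\[
\varphi_A(\ell)\le k\bigl(uj-s_0(i+1)!\bigr)^++o(j)\le a^+j+o(j).
\]
Also $w_{j,\ell}\ge2^{(k-2)(u-1/2)j}=2^{a^-j}$. As $a^+-a^-=a$,
(\ref{eq:capupper}) again gives (\ref{eq:target}).
\end{itemize}

\emph{One code for all $a$.} By (\ref{eq:alln}) and (\ref{eq:target}), each of
these sets satisfies $K_A\subset E_a(p^{K_A})$. Let $p^*$ be a mixture, with
positive weights, of the codes of both sets for all rational
$a\in(1-k/2,k/2)$. Mixing adds at most a constant to the regret of each
component. For every $a$ in this interval, $E_a(p^*)$ therefore contains the
two sets constructed for each rational $a'\in(1-k/2,a]$. Letting $a'$
increase to $a$ gives $\dim_HE_a(p^*)\ge H(a)$ and
$\dim_PE_a(p^*)\ge\Pi(a)$.
\end{proof}

\end{document}
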